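\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\ow}{\overline{w}}
\newcommand{\Wstar}{\textup{($\mathbf{W^*}$)}}
\newcommand{\Wu}{\textup{($\mathbf{Wu}$)}}
\newcommand{\AG}{\textup{($\mathbf{G}$)}}
\newcommand{\AB}{\textup{($\underline{\mathbf{B}}$)}}

\title{A Short Proof of the Optimality Inequality for Average-Cost
Markov Decision Processes with Weakly Continuous Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Feinberg,
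Kasyanov, and Zadoianchuk on optimality inequalities and stationary optimal
policies for average-cost Markov Decision Processes with Borel state and
action sets. The assumptions are theirs. Transition probabilities are weakly
continuous; costs are lower semi-continuous, bounded below, and satisfy a
compactness condition; some policy has a finite average cost from some state;
and the relative discounted values have a finite lower limit at each state.
All the conclusions of the theorem are obtained from one compactness lemma
applied to Lipschitz minorants of the relative discounted values. The proof
does not use (i) the theory of discounted problems, (ii) Fatou's lemma for
varying measures, or (iii) any outside measurable selection theorem.
\end{abstract}

\section{Introduction}\label{s1}

This paper gives a simpler proof of the main result of Feinberg, Kasyanov, and
Zadoianchuk \cite[Theorem 5.2]{FKZ} on average-cost Markov Decision Processes
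(MDPs). That result yields an optimality inequality and a stationary optimal
policy under a continuity and compactness condition, Assumption~\Wstar, and a
boundedness condition on relative discounted values, Assumption~\AB. It also
describes the relative value function and the sets of actions that satisfy the
inequality. Theorem~\ref{main} below has the same assumptions and the same
conclusions.

Optimality inequalities are usually derived by letting the discount factor
tend to one. Sennott \cite{Sen} did this for countable state spaces. Sch\"al
\cite{Schal} treated Borel state spaces and compact action sets, with either
setwise or weakly continuous transition probabilities. Noncompact action sets
were admitted by Hern\'andez-Lerma \cite{HL} in the setwise case, and by
Feinberg and Lewis \cite{FL} in the weak case under a local boundedness
condition. The theorem of \cite{FKZ} removes that condition and weakens the
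other assumptions. For later developments, see Feinberg, Kasyanov, and Liang
\cite{FKL}, Feinberg, Kasyanov, and Paliichuk \cite{FKP}, and Yu \cite{Yu}.

The proof in \cite{FKZ} has three substantial ingredients. The first is the
solution of the discounted problem: convergence of value iterations, lower
semi-continuity of the value functions, and the optimality equation. It relies
on the general theory of Bertsekas and Shreve \cite{BS}. The second is Fatou's
lemma for weakly converging measures, which is applied after two successive
regularizations of the relative values. The third is the Arsenin--Kunugui
uniformization theorem from descriptive set theory.

The simplest earlier proof known to the author is that of Vega-Amaya
\cite{VA}. It replaces the second ingredient by lower semi-continuous
envelopes and an interchange of limits and minima, and it takes the discounted
theory and the existence of measurable minimizers as known. (This account of
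\cite{VA} is from memory, as its text was not at hand.)

The present proof needs none of the three ingredients. Conditioning on the
first step gives one half of the discounted optimality equation for every
Borel \emph{minorant} of the value function, whether or not the value function
itself is measurable (Lemma~\ref{step}). A single formula produces bounded
Lipschitz minorants that increase to the limiting relative value function
(Lemma~\ref{lip}). For such functions, passing to the limit takes only the
definition of weak continuity and monotone convergence (Lemma~\ref{limit}).
The same limit lemma shows that breaking ties by an explicit rule gives a
Borel policy (Lemma~\ref{select}). Thus the discounted problems are never
solved. Apart from the construction of the controlled process, only basic
facts about integrals and metric spaces are used.

The individual devices are classical, and the contribution is the way they are
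combined. Lipschitz regularization goes back to Baire and Hausdorff
\cite{Haus}. Lemma~\ref{limit} is a variant of the usual interchange of minima
and monotone limits; see Hern\'andez-Lerma and Lasserre
\cite[Section 4.2]{HLL} and \cite{VA}. Limits of actions taken at nearby
states occur in \cite{Schal} and \cite[Theorem 6.1]{FKZ}, and the
semi-continuity argument in Lemma~\ref{select} is that of
\cite[Lemma 3.4]{FKZ}. The tie-breaking rule is a form of lexicographic
selection; see, e.g., Frol\'{\i}k and Holick\'y \cite{FH}. Lemma~\ref{abel}
and the deduction of optimality from the inequality are standard
\cite{Schal,FKZ}. All of these steps are proved below. The other theorems of
\cite{FKZ}, on discounted costs, on a stronger boundedness condition, and on
approximation of optimal actions, are neither used nor reproved.

\section{Model Description}\label{s2}

The \emph{state space} $\X$ and the \emph{action space} $\A$ are Borel subsets
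of Polish spaces, and $\rho$ denotes the metric of $\X$. Each state $x$ has a
nonempty set $A(x)\subseteq\A$ of available actions. The graph
$\Gr(A)=\{(x,a):x\in\X,\ a\in A(x)\}$ is Borel and contains the graph of a
Borel map from $\X$ to $\A$. The \emph{one-step cost}
$c:\Gr(A)\to\R\cup\{+\infty\}$ is Borel and bounded below. The
\emph{transition probability} $q(dy|x,a)$ is a Borel stochastic kernel from
$\Gr(A)$ to $\X$.

A \emph{policy} $\pi=(\pi_0,\pi_1,\ldots)$ consists of Borel stochastic
kernels $\pi_n(da|x_0,a_0,\ldots,x_n)$ concentrated on $A(x_n)$. A
\emph{stationary policy} is a Borel map $\phi:\X\to\A$ with $\phi(x)\in A(x)$
for all $x$. By the Ionescu Tulcea theorem, a policy $\pi$ and an initial
state $x$ determine the law of the states and actions
$(\xi_n,\zeta_n)_{n\ge0}$. Write $\E_x^\pi$ for the corresponding expectation.
For $N\ge1$ and $\alpha\in(0,1)$, put
\[
v_N^\pi(x)=\E_x^\pi\sum_{n=0}^{N-1}c(\xi_n,\zeta_n),\qquad
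v_\alpha^\pi(x)=\E_x^\pi\sum_{n=0}^{\infty}\alpha^nc(\xi_n,\zeta_n),\qquad
w^\pi(x)=\limsup_{N\to\infty}\frac{v_N^\pi(x)}{N}.
\]
Let $v_\alpha(x)=\inf_\pi v_\alpha^\pi(x)$ and $w(x)=\inf_\pi w^\pi(x)$. A
policy $\pi$ is \emph{average-cost optimal} if $w^\pi(x)=w(x)$ for all $x$.

\section{General Assumptions and Auxiliary Results}\label{s3}

The assumptions keep the names they have in \cite{FKZ}. A function is
\emph{inf-compact} if its level sets $\{f\le\lambda\}$, $\lambda\in\R$, are
compact.

\medskip\noindent\textbf{Assumption} \AG. The number
$w^*:=\inf_{x\in\X}w(x)$ is finite.

\medskip\noindent\textbf{Assumption} \Wstar.

(i) The cost $c$ is bounded below and lower semi-continuous on $\Gr(A)$.

(ii) Whenever $x_n\to x$ in $\X$, $a_n\in A(x_n)$, and
$\sup_n c(x_n,a_n)<\infty$, some subsequence of $\{a_n\}$ converges to a point
of $A(x)$.

(iii) For each bounded continuous $f:\X\to\R$, the function
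$(x,a)\mapsto\int_\X f(y)q(dy|x,a)$ is continuous on $\Gr(A)$.

\medskip\noindent\textbf{Assumption} \Wu. The cost $c$ is inf-compact on
$\Gr(A)$, and \Wstar(iii) holds.

\medskip
Adding a constant to $c$ affects neither the assumptions nor the conclusions
of Theorem~\ref{main}. \emph{We therefore take $c\ge0$ in all lemmas and
proofs.} For a Borel function $f\ge0$ on $\X$, write
\[
\eta_f(x,a)=c(x,a)+\int_\X f(y)\,q(dy|x,a),\qquad (x,a)\in\Gr(A).
\]

\begin{lemma}\label{limit}
Let Assumption~\Wstar\ hold, and let $f_n$ be bounded continuous functions on
$\X$ with $0\le f_n\uparrow f$. If $x_n\to x$ in $\X$, $a_n\in A(x_n)$, and
\[
\limsup_{n\to\infty}\eta_{f_n}(x_n,a_n)\le\lambda<\infty,
\]
then a subsequence of $\{a_n\}$ converges to some $a\in A(x)$ with
$\eta_f(x,a)\le\lambda$.
\end{lemma}

\begin{proof}
For large $n$ we have $c(x_n,a_n)\le\lambda+1$, so \Wstar(ii) gives a
subsequence $a_{n_k}\to a\in A(x)$. For fixed $m$, the function $\eta_{f_m}$
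is lower semi-continuous by \Wstar(i,iii), and $\eta_{f_m}\le\eta_{f_n}$ for
$n\ge m$. Hence
\[
\eta_{f_m}(x,a)\le\liminf_{k\to\infty}\eta_{f_m}(x_{n_k},a_{n_k})\le\lambda .
\]
Let $m\to\infty$ and use monotone convergence.
\end{proof}

\begin{lemma}\label{select}
Let Assumption~\Wstar\ hold, and let $f_n$ and $f$ be as in
Lemma~\ref{limit}. Then:

\textup{(i)} $\eta_f$ is Borel, and $\eta_f(x,\cdot)$ is inf-compact on $A(x)$
for each $x\in\X$;

\textup{(ii)} if $\inf_{a\in A(x)}\eta_f(x,a)<\infty$ for all $x\in\X$, then
there is a stationary policy $\phi$ such that $\phi(x)$ attains this infimum
for all $x\in\X$.
\end{lemma}

\begin{proof}
The function $\eta_f=\sup_n\eta_{f_n}$ is Borel. Since $\eta_{f_n}\le\eta_f$,
Lemma~\ref{limit} applies whenever $\limsup_n\eta_f(x_n,a_n)\le\lambda$.
Taking $x_n=x$ gives (i).

For a closed set $F\subseteq\A$, let
$h_F(x)=\inf\{\eta_f(x,a):a\in A(x)\cap F\}$, with $\inf\emptyset=\infty$.
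Suppose that $x_n\to x$ and $h_F(x_n)\le\lambda<\infty$. Choose
$a_n\in A(x_n)\cap F$ with $\eta_f(x_n,a_n)\le\lambda+1/n$. Lemma~\ref{limit}
gives $a\in A(x)\cap F$ with $\eta_f(x,a)\le\lambda$. So $h_F$ is lower
semi-continuous, and the case $x_n=x$ shows that the infimum is attained when
it is finite. Thus the set $M(x)$ of minimizers of $\eta_f(x,\cdot)$ on $A(x)$
is nonempty and compact, and
\begin{equation}\label{hit}
\{x:M(x)\cap F\neq\emptyset\}=\{x:h_F(x)=h_\A(x)\}\quad\text{is Borel}.
\end{equation}

To break ties, take a countable base $O_1,O_2,\ldots$ of open sets in $\A$ and
put
\[
\psi(a)=\sum_{j\ge1}3^{-j}\,\mathbf 1_{O_j}(a).
\]
This function is lower semi-continuous. It is injective, because
$\mathbf 1_{O_j}(a)=\lfloor3^j\psi(a)\rfloor\bmod3$. Hence it has a unique
minimizer $\phi(x)$ on $M(x)$. The set $\{x:\psi(\phi(x))\le t\}$ is the set
\eqref{hit} for $F=\{\psi\le t\}$, so $\psi\circ\phi$ is Borel. Its ternary
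digits $\mathbf 1_{O_j}\circ\phi$ are then Borel, and therefore so is $\phi$.
\end{proof}

\section{Two Inequalities for Discounted Costs}\label{s4}

This section contains all that is needed about discounting. It uses no
continuity or compactness. Put
\[
m_\alpha=\inf_{x\in\X}v_\alpha(x),\qquad
\ow=\limsup_{\alpha\uparrow1}\,(1-\alpha)m_\alpha .
\]

\begin{lemma}\label{abel}
Under Assumption~\AG, all the numbers $m_\alpha$ and $\ow$ are finite, and
\begin{equation}\label{lower}
\ow\le\limsup_{\alpha\uparrow1}\,(1-\alpha)v_\alpha(x)\le w(x),\qquad x\in\X.
\end{equation}
\end{lemma}

\begin{proof}
Let $w^\pi(x)<r<\infty$. Since $v_N^\pi(x)$ is nondecreasing in $N$ and is at
most $rN$ for large $N$, there is a finite $C$ with $v_N^\pi(x)\le C+rN$ for
all $N$. Therefore
\[
m_\alpha\le v_\alpha(x)\le v_\alpha^\pi(x)
=(1-\alpha)\sum_{N\ge1}\alpha^{N-1}v_N^\pi(x)\le C+\frac r{1-\alpha}.
\]
This gives \eqref{lower}. By \AG, such $x$, $\pi$, and $r$ exist, which gives
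finiteness.
\end{proof}

Under Assumption~\AG, the \emph{relative discounted value}
$u_\alpha:=v_\alpha-m_\alpha$ is thus well defined, with values in
$[0,\infty]$.

\begin{lemma}\label{step}
Let Assumption~\AG\ hold, let $\alpha\in(0,1)$, and let $f$ be a Borel
function with $0\le f\le\alpha u_\alpha$. Then
\[
\inf_{a\in A(x)}\eta_f(x,a)\le(1-\alpha)m_\alpha+u_\alpha(x),\qquad x\in\X.
\]
\end{lemma}

\begin{proof}
Fix $x$ and a policy $\pi$. For $a\in A(x)$, define the shifted policy $\pi^a$
by $\pi^a_n(\cdot|h)=\pi_{n+1}(\cdot|x,a,h)$. Conditioning on the first action
and the next state gives
\[
v_\alpha^\pi(x)=\int_{A(x)}\Big[c(x,a)
+\int_\X\alpha v_\alpha^{\pi^a}(y)\,q(dy|x,a)\Big]\pi_0(da|x).
\]
Here $\alpha v_\alpha^{\pi^a}(y)\ge\alpha v_\alpha(y)\ge\alpha m_\alpha+f(y)$.
Hence $v_\alpha^\pi(x)\ge\alpha m_\alpha+\inf_{a\in A(x)}\eta_f(x,a)$. Take
the infimum over $\pi$ and subtract $\alpha m_\alpha$.
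\end{proof}

\section{Average Costs Per Unit Time}\label{s5}

\noindent\textbf{Assumption} \AB. Assumption~\AG\ holds, and
$\liminf_{\alpha\uparrow1}u_\alpha(x)$ is finite at every $x\in\X$.

\medskip
Under this assumption, define
\begin{equation}\label{defu}
u(x)=\liminf_{\alpha\uparrow1,\ y\to x}u_\alpha(y)
=\sup_{\beta\in(0,1),\ R>0}\ \inf\{u_\alpha(y):\alpha\in[\beta,1),\
\rho(x,y)<R\}.
\end{equation}
Then $0\le u(x)\le\liminf_{\alpha\uparrow1}u_\alpha(x)<\infty$. Consider the
sets
\begin{align*}
A^*(x)&=\{a\in A(x):\eta_u(x,a)\le\ow+u(x)\},\\
A_*(x)&=\{a\in A(x):\eta_u(x,a)=\textstyle\inf_{b\in A(x)}\eta_u(x,b)\}.
\end{align*}

\begin{theorem}[Feinberg, Kasyanov, and Zadoianchuk \cite{FKZ}]\label{main}
Under Assumptions~\Wstar\ and \AB, some stationary policy $\phi$ satisfies the
optimality inequality
\begin{equation}\label{acoi}
\ow+u(x)\ge c(x,\phi(x))+\int_\X u(y)\,q(dy|x,\phi(x)),\qquad x\in\X.
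\end{equation}
Every such policy is average-cost optimal, with
\begin{equation}\label{equal}
w(x)=w^\phi(x)=\limsup_{\alpha\uparrow1}\,(1-\alpha)v_\alpha(x)=\ow=w^*,
\qquad x\in\X.
\end{equation}
Moreover:
\begin{itemize}
\item[\textup{(a)}] $u:\X\to[0,\infty)$ is lower semi-continuous;
\item[\textup{(b)}] each set $A^*(x)$ is nonempty and compact, and the graph
$\Gr(A^*)$ is Borel;
\item[\textup{(c)}] every stationary policy with $\phi(x)\in A^*(x)$ for all
$x$ satisfies \eqref{acoi} and is average-cost optimal;
\item[\textup{(d)}] some stationary policy has
$\phi(x)\in A_*(x)\subseteq A^*(x)$ for all $x$;
\item[\textup{(e)}] if Assumption~\Wu\ also holds, then $u$ is inf-compact.
\end{itemize}
\end{theorem}

We first construct the minorants to which the preceding lemmas will be
applied. Let $\beta_n=n/(n+1)$ for $n\ge1$.

\begin{lemma}\label{lip}
Under Assumption~\AB, there are bounded continuous functions $f_n$ such that
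$0\le f_n\uparrow u$ and $f_n\le\alpha u_\alpha$ for all
$\alpha\in[\beta_n,1)$. In addition, for each $x\in\X$ there are
$\alpha_n\in[\beta_n,1)$ and $x_n\to x$ with $u_{\alpha_n}(x_n)\to u(x)$.
\end{lemma}

\begin{proof}
Put
\[
g_n(x)=\inf\{u_\alpha(y)+n\rho(x,y):\alpha\in[\beta_n,1),\ y\in\X\}.
\]
Restricting to $\rho(x,y)<R$ gives $g_n(x)\le u(x)+nR$ for every $R>0$. Thus
$0\le g_n\le g_{n+1}\le u<\infty$. The triangle inequality shows that $g_n$ is
$n$-Lipschitz, and the choice $y=x$ shows that $g_n\le u_\alpha$ for
$\alpha\in[\beta_n,1)$.

Given $x$, choose $\alpha_n\in[\beta_n,1)$ and $x_n\in\X$ with
\[
u_{\alpha_n}(x_n)+n\rho(x,x_n)\le g_n(x)+1/n .
\]
The right side is at most $u(x)+1$, so $x_n\to x$. By \eqref{defu},
\[
u(x)\le\liminf_{n\to\infty}u_{\alpha_n}(x_n)
\le\limsup_{n\to\infty}u_{\alpha_n}(x_n)\le\lim_{n\to\infty}g_n(x)\le u(x).
\]
Hence $u_{\alpha_n}(x_n)\to u(x)$ and $g_n\uparrow u$. Take
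$f_n=\beta_n\min\{g_n,n\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take the functions $f_n$ of Lemma~\ref{lip}. They are continuous and
$u=\sup_nf_n$, so (a) holds.

Fix $x$, and take $\alpha_n$ and $x_n$ from the same lemma. Since
$f_n\le\alpha_nu_{\alpha_n}$, Lemma~\ref{step} gives actions $a_n\in A(x_n)$
with
\[
\eta_{f_n}(x_n,a_n)\le(1-\alpha_n)m_{\alpha_n}+u_{\alpha_n}(x_n)+1/n .
\]
The upper limit of the right side is at most $\ow+u(x)<\infty$. By
Lemma~\ref{limit}, some $a\in A(x)$ satisfies $\eta_u(x,a)\le\ow+u(x)$. Thus
$A^*(x)\ne\emptyset$, and consequently $A_*(x)\subseteq A^*(x)$.
Lemma~\ref{select} with $f=u$ now gives (b) and (d). The policy in (d)
satisfies \eqref{acoi}, because \eqref{acoi} says precisely that
$\phi(x)\in A^*(x)$ for all $x$.

Let $\phi$ be any stationary policy satisfying \eqref{acoi}. By induction on
$N$,
\[
v_N^\phi(x)+\E_x^\phi u(\xi_N)\le N\ow+u(x).
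\]
Since $0\le u<\infty$, it follows that $w(x)\le w^\phi(x)\le\ow$ for all $x$.
Together with \eqref{lower}, this proves \eqref{equal} and (c).

Finally, \eqref{acoi} implies $c(x,\phi(x))\le\ow+u(x)$. So the closed set
$\{u\le\lambda\}$ lies in the projection of $\{c\le\ow+\lambda\}$ onto $\X$.
Under Assumption~\Wu\ this projection is compact, which proves (e).
\end{proof}

We remark that the proof uses nothing about $\X$ and $\A$ except that they are
separable metric spaces. Theorem~\ref{main} therefore holds for such spaces,
with the other assumptions unchanged, even if they are not Borel subsets of
Polish spaces.

\end{document}
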